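# Gaussian networks of fixed width: how many units does a compactly supported function need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar and Poggio approximate smooth functions uniformly on $\mathbb R^q$ by translates of the single Gaussian $\exp(-|x|^2)$. To reach accuracy $m^{-r}$ for a function with $r$ derivatives, their networks use about $m^{2q}$ centers with separation $1/m$, even if the function is supported in a cube. We prove that for such functions, when $q\ge2$, about $m^q$ centers suffice with the same separation, both up to powers of $\log m$. The centers do not depend on the function, and the coefficients are linear in its samples. Up to logarithms, the best rate with $n$ units is therefore $n^{-r/\max(q,2)}$, while no product grid does better than $n^{-r/(2q)}$. For deep networks on a binary tree, the exponent improves from $r/4$ to $r/2$.

## 1 Introduction

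Gaussian networks are a classical model in learning from examples, and their approximation power depends on the setting. Let $f$ be a compactly supported function of $q$ variables with $r$ continuous derivatives. If the error is measured only on a cube, then $n$ translates of $\exp(-|x|^2)$ give accuracy $O(n^{-r/q})$: apply [7] to $f\exp(|x|^2)$ with the exponential as activation function. This gives no control outside the cube. If the widths of the Gaussians may shrink, Hangelbroek and Ron [5] obtain the same exponent on all of $\mathbb R^q$.

Mhaskar and Poggio [9] keep the width fixed and measure the error on the whole space, so that the inputs to a node of a deep network need not be confined to a cube. The best estimate we know in this setting is Mhaskar's [8], restated as [9, Theorem 3.2]. It achieves accuracy $m^{-r}$ with centers about $1/m$ apart that fill a cube of side about $m$, hence with $m^{2q}$ units. A lattice of the same size appears in the fixed-width scheme of [5, Section 2].

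For the weighted smoothness class of [9], this count is optimal in the sense of nonlinear widths. For compactly supported functions, Mhaskar and Poggio remark that it does not match the $m^q$ units needed by sigmoidal networks. They also argue that the separation of the centers, rather than their number, is the proper measure of complexity. This suggests two questions.

- Are the extra units needed to keep the network small away from the support of $f$?
- If units can be saved, must the centers move closer together?

For $q=1$ the extra units are needed, as one can already see from Erdélyi's Bernstein inequality [3]. We show that for every $q\ge2$ both answers are negative, up to logarithmic factors. This is Theorem 3.1, the contribution of the paper. The accompanying lower bounds use standard tools and are included to show that it is sharp.

The proof borrows several ideas. The duality between Gaussian translates and zeros of entire functions is used for univariate completeness problems in [1, 14]. Bounding a plurisubharmonic function along analytic discs is the viewpoint of Poletsky [11]. Salem and Zygmund [12] showed that lacunary power series can trace Peano curves. The second moment method for the range of a Gaussian series can be found in Kahane's book [6].

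Section 2 explains how analytic discs enter the problem. Sections 3 and 4 state the results for shallow and deep networks, and Section 5 proves them. Section 6 relates them to the relative dimension of [9] and records what remains open.

## 2 Wave packets and analytic discs

Sub-section 2.1 gives a criterion for approximating oscillating Gaussians by ordinary ones. Sub-section 2.2 applies it to centers on a line.

### 2.1 Motivation

Throughout, $|\cdot|$ is the Euclidean norm, $z\cdot w=\sum z_jw_j$, and $\mathbb D$ is the open unit disc. The norm $\|\cdot\|$ is the supremum over **all** of $\mathbb R^q$, and $\operatorname{dist}$ refers to this norm. For a finite set $\mathcal C\subset\mathbb R^q$, put
$$
\mathcal N(\mathcal C)=\operatorname{span}\{\exp(-|\cdot-w|^2):w\in\mathcal C\},\qquad
\eta(\mathcal C)=\min_{w\ne w'\in\mathcal C}|w-w'|.
$$
Let $\mathcal N_n$ be the union of the spaces $\mathcal N(\mathcal C)$ with $|\mathcal C|\le n$. Coefficients are complex when the target is complex, and real otherwise. The constants in $\lesssim$ and $\sim$ may depend on $q$, $r$, an exponent $A$, and a graph $\mathcal G$. They never depend on $m$, $n$ or the target.

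For $z\in\mathbb C^q$, define
$$
E_z(x)=\exp(-|x|^2+2x\cdot z),\qquad\text{so that}\qquad \|E_z\|=\exp(|\operatorname{Re}z|^2).
$$
For real $z$, this is a multiple of the Gaussian centered at $z$. For $z=i\xi$ with $\xi\in\mathbb R^q$, it is a wave packet of frequency $2\xi$ located at the origin. Up to an error $O(m^{-r})$, our targets are superpositions of such packets with $|\xi|\le m$. We therefore seek small sets $\mathcal C_m$ such that
$$
\sup_{|\xi|\le m}\operatorname{dist}(E_{i\xi},\mathcal N(\mathcal C_m))\lesssim m^{-A}\qquad\text{for every }A>0. \tag{2.1}
$$
The next lemma leads from real centers to complex ones.

**Lemma 2.1.** *Let $\phi:\mathbb D\to\mathbb C^q$ and $H:\mathbb D\to\mathbb C$ be holomorphic, with $|\operatorname{Re}\phi|^2\le\operatorname{Re}H$ on $\mathbb D$. Let $t_1,\dots,t_N\in[-1/2,1/2]$ be distinct, and suppose that every $\phi(t_k)$ belongs to $\mathcal C$. Then*
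$$
\operatorname{dist}(E_{\phi(s)},\mathcal N(\mathcal C))\le\exp\big(\operatorname{Re}H(s)-N(1-|s|)/6\big),\qquad s\in\mathbb D .
$$

*Proof.* Let $\mu$ be a complex measure of total variation at most $1$ that annihilates $\mathcal N(\mathcal C)$. The function $g(t)=e^{-H(t)}\int E_{\phi(t)}\,d\mu$ is holomorphic, is bounded by $1$, and vanishes at each $t_k$. By the Schwarz lemma,
$$
|g(s)|\le\prod_{k=1}^N\left|\frac{s-t_k}{1-t_ks}\right|.
$$
Each factor is at most $\exp(-(1-|s|)/6)$, because
$$
1-\left|\frac{s-t_k}{1-t_ks}\right|^2=\frac{(1-|s|^2)(1-t_k^2)}{|1-t_ks|^2}\ge\frac{1-|s|}{3}.
$$
Take the supremum over $\mu$ and apply the Hahn–Banach theorem in $C_0(\mathbb R^q)$. $\square$

### 2.2 An example

Let $q=1$. Take $\phi(t)=2mt$, $H=4m^2$, $N=60m^2$ and $t_k=k/(2N)$. The centers form the set $\mathcal C_m=\{k/(60m):1\le k\le60m^2\}$. Lemma 2.1 with $s=i\xi/(2m)$ gives
$$
\operatorname{dist}(E_{i\xi},\mathcal N(\mathcal C_m))\le e^{-m^2},\qquad|\xi|\le m. \tag{2.2}
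$$

Here is an informal description of what changes in higher dimensions. A line of $m^2$ centers serves one diameter of the frequency ball, which meets only about $m$ unit cells. Covering the ball in this way would take about $m^{q+1}$ centers.

Lemma 2.1, however, allows curved discs. We construct one whose boundary lies in $i\mathbb R^q$ for a fixed proportion of the angles, and moves there roughly like a random walk of $m^2$ steps. It still costs about $m^2$ centers. When $q\ge2$, such a walk visits nearly $m^2$ different cells, so each cell costs only a logarithmic power. When $q=1$, the walk keeps returning to the same $m$ cells, and nothing is gained.

## 3 Shallow networks

We state the direct theorem in Sub-section 3.1 and discuss its sharpness in Sub-section 3.2. Let $I^q=[-1,1]^q$. For an integer $r\ge1$, let $B_{r,q}$ consist of the functions $f\in C^r(\mathbb R^q)$ that vanish outside $I^q$ and satisfy $\sum_{|\mathbf k|_1\le r}\|D^{\mathbf k}f\|\le1$.

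### 3.1 The direct theorem

**Theorem 3.1.** *Let $q\ge2$. For every integer $m\ge m_0(q)$ there is a set $\mathcal C_m\subset\mathbb R^q$ with*
$$
|\mathcal C_m|\lesssim(m\log^7m)^q,\qquad \eta(\mathcal C_m)\gtrsim\frac1{m\log^{14}m}, \tag{3.1}
$$
*and there are networks $G_y\in\mathcal N(\mathcal C_m)$, indexed by $y\in I^q\cap m^{-1}\mathbb Z^q$, such that for every $r\ge1$ and $f\in B_{r,q}$,*
$$
\Big\|f-\sum_yf(y)G_y\Big\|\lesssim m^{-r}. \tag{3.2}
$$
*For $q=1$, the same holds with $|\mathcal C_m|\lesssim m^2$ and $\eta(\mathcal C_m)\gtrsim1/m$.*

Neither $\mathcal C_m$ nor the $G_y$ depend on $f$ or $r$. Thus the method is linear and uses $O(m^q)$ samples. We have not tried to minimize the powers of the logarithm.

### 3.2 Lower bounds

The next theorem allows arbitrary coefficients, and centers that depend on the target.

**Theorem 3.2.** *Let $q,r\ge1$.*

(a) *For every $n\ge1$ there is $f\in B_{r,q}$ such that $\max_{I^q}|f-G|\gtrsim n^{-r/q}$ for all $G\in\mathcal N_n$.*

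(b) *For every integer $m\ge1$ there is $f_m\in B_{r,q}$ such that $\operatorname{dist}(f_m,\mathcal N(\mathcal C))\gtrsim m^{-r}$ whenever the finite set $\mathcal C$ satisfies at least one of the following conditions:*

- (i) *some coordinate takes at most $m^2$ distinct values on $\mathcal C$;*
- (ii) *$\eta(\mathcal C)\ge1/m$.*

By (a) and (b)(ii), both estimates in (3.1) are optimal up to logarithms. Part (b)(i) shows why product grids cannot prove Theorem 3.1. A product set with at most $n$ points has a factor with at most $n^{1/q}$ points. Its worst-case error is therefore at least a constant times $n^{-r/(2q)}$.

**Corollary 3.3.** *Let $q^*=\max(q,2)$. For $n\ge2$,*
$$
n^{-r/q^*}\lesssim\sup_{f\in B_{r,q}}\operatorname{dist}(f,\mathcal N_n)\lesssim n^{-r/q^*}\log^{7r}n .
$$
*For $q=1$ the logarithm can be omitted.*

In particular, functions of two variables have the same exponent as functions of one.

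## 4 Deep networks

We now carry these estimates over to the compositional setting of [9].

### 4.1 Functions on a graph

Let $\mathcal G$ be a finite directed acyclic graph with node set $V$ and one sink. A node $v$ has $d(v)\ge1$ inputs, each of which is an external variable or the output of a preceding node. A $\mathcal G$-function is a family $f=\{f_v:\mathbb R^{d(v)}\to\mathbb R\}$, with norm $\|f\|_{\mathcal G}=\sum_v\|f_v\|$. We write $\bar f$ for the function of the $q$ external variables computed at the sink. The classes $\mathcal GB_r$ and $\mathcal G\mathcal N_n$ are defined by requiring $f_v\in B_{r,d(v)}$, respectively $f_v\in\mathcal N_n$, at every node.

### 4.2 Rates of approximation

**Theorem 4.1.** (a) *Let $d^*=\max(2,\max_vd(v))$. For $n\ge2$,*
$$
n^{-r/d^*}\lesssim\sup_{f\in\mathcal GB_r}\ \inf_{G\in\mathcal G\mathcal N_n}\|f-G\|_{\mathcal G}\lesssim n^{-r/d^*}\log^{7r}n .
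$$
*Moreover, $\|\bar f-\bar G\|\lesssim\|f-G\|_{\mathcal G}$ for all such $f$ and $G$.*

(b) *Let $\mathcal G$ be the complete binary tree with $q=2^D\ge4$ inputs. For every $n$ there is $f\in\mathcal GB_r$ such that $\max_{I^q}|\bar f-P|\gtrsim n^{-r/q}$ for every shallow network $P\in\mathcal N_n$.*

For a binary tree, [9, Theorem 4.2] gives the rate $n^{-r/4}$. Part (a) gives $n^{-r/2}$ up to logarithms. This is the rate of the sigmoidal networks in [9, Theorem 2.1], now with the error controlled on the whole space.

## 5 Proofs

### 5.1 Theorem 3.1

Steps 1–5 construct sets satisfying (2.1) and (3.1) for $q\ge2$. Step 6 deduces (3.2) from (2.1). In view of (2.2), Step 6 also settles the case $q=1$.

We assume that $m$ is large in terms of $q$, and set
$$
L=\lceil\log m\rceil,\qquad\epsilon=\frac1{mL^2},\qquad\tau=\frac1{m^2L^8},\qquad N=m^2L^{10},\qquad M=\epsilon^{2-q}L^3 .
$$
Let $J$ be the integer with $2^{-J}\le\epsilon^2<2^{1-J}$, and let $\delta=1/(100J)$. Then $J\sim1/\delta\sim L$. We write $\langle\theta\rangle$ for the distance from $\theta$ to $2\pi\mathbb Z$.

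**Step 1. A function that is imaginary on most of the circle.** Define
$$
p(t)=\frac1{2\delta}\int_{-\delta}^{\delta}\frac{e^{ia}+t}{e^{ia}-t}\,da .
$$
This function is holomorphic off the arc $\{e^{ia}:|a|\le\delta\}$ and real on $(-1,1)$. The real part of the integrand is the Poisson kernel, and its derivative in $t$ is $2e^{ia}(e^{ia}-t)^{-2}$. Hence:

- (P1) $0<\operatorname{Re}p\le\pi/\delta$ on $\mathbb D$.
- (P2) $p'(0)=2\delta^{-1}\sin\delta\in[3/2,2]$. For $0\le t\le1/2$, we have $p(t)\ge1/3$ and $|p'(t)-p'(0)|\lesssim t$.
- (P3) If $\langle\theta\rangle\ge2\delta$ and $0\le\rho\le1$, then $|p'(\rho e^{i\theta})|\le2/\sin^2\delta\lesssim L^2$.

For $\langle\theta\rangle\ge2\delta$ we also have
$$
p(e^{i\theta})=ib(\theta),\qquad b(\theta)=\frac1{2\delta}\int_{-\delta}^\delta\cot\frac{\theta-a}2\,da .
$$
Thus $|b(\theta)|\le4/\langle\theta\rangle$, and $b'\le-1/2$ on $[2\delta,2\pi-2\delta]$. On $[\pi/8,\pi/2]$ we have $b\sim1$ and $|b'|\lesssim1$, with absolute constants.

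Let $\Theta_0$ be the set of $\theta\in[\pi/8,\pi/4]$ such that
$$
\langle2^\ell\theta\rangle\ge2\delta+2^{-\ell/4}/200,\qquad\ell=0,\dots,J .
$$
These conditions exclude a set of measure at most
$$
\sum_{\ell=0}^J\big(4\delta+2^{-\ell/4}/100\big)<0.15<\pi/16.
$$
So $\Theta_0$ occupies at least half of the interval. For $\theta\in\Theta_0$, put
$$
v(\theta)=\big(2^{-\ell/2}b(2^\ell\theta)\big)_{\ell=1}^J\in\mathbb R^J .
$$
Since $|b(2^\ell\theta)|\le800\cdot2^{\ell/4}$ and $b(2\theta)\sim1$, we have $|v(\theta)|\sim1$.

We claim that there is an absolute constant $h_0\in(0,1/4]$ such that
$$
\Delta:=|v(\theta)|^2|v(\theta')|^2-(v(\theta)\cdot v(\theta'))^2\gtrsim h \tag{5.1}
$$
whenever $\theta,\theta'\in\Theta_0$ and $h=|\theta-\theta'|\in[\epsilon^2,h_0]$.

To see this, choose $\ell$ with $1/2<2^\ell h\le1$. Then $2\le\ell\le J$. The representatives of $2^\ell\theta$ and $2^\ell\theta'$ modulo $2\pi$ in $[2\delta,2\pi-2\delta]$ differ by at least $1/2$. Hence $|b(2^\ell\theta)-b(2^\ell\theta')|\ge1/4$, and
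$$
\begin{aligned}
|b(2\theta)b(2^\ell\theta')-b(2\theta')b(2^\ell\theta)|
&\ge\tfrac14b(2\theta)-|b(2\theta)-b(2\theta')|\,|b(2^\ell\theta)|\\
&\ge c_1-c_2h^{3/4},
\end{aligned}
$$
with absolute constants $c_1,c_2>0$. Choose $h_0$ so that the last expression is at least $c_1/2$. By Lagrange's identity, $\Delta$ is the sum of the squared $2\times2$ minors of the matrix with rows $v(\theta)$ and $v(\theta')$. The minor from columns $1$ and $\ell$ gives $\Delta\gtrsim2^{-\ell}\ge h$, which proves (5.1).

Divide $[\pi/8,\pi/4]$ into $\lceil1/h_0\rceil$ equal closed intervals. Let $\Theta$ be the intersection of $\Theta_0$ with one in which it occupies at least half the length. Then $\Theta$ has measure $\sim1$ and diameter at most $h_0$.

**Step 2. A random disc.** Let $g_0=e_1$ be the first coordinate vector, and let $g_1,\dots,g_J$ be independent standard normal vectors in $\mathbb R^q$. Define
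$$
\phi(t)=m\sum_{\ell=0}^J2^{-\ell/2}\,p\big(t^{2^\ell}\big)\,g_\ell .
$$
This map sends $(-1,1)$ into $\mathbb R^q$. For $\theta\in\Theta$,
$$
\phi(e^{i\theta})=imY(\theta),\qquad Y(\theta)=b(\theta)e_1+\sum_{\ell=1}^Jv_\ell(\theta)g_\ell\in\mathbb R^q .
$$
Say that $\phi$ *hits* $y\in\mathbb R^q$ if $|Y(\theta)-y|\le\epsilon$ for some $\theta\in\Theta$. We claim that
$$
\mathsf P(\phi\text{ hits }y)\gtrsim\epsilon^{q-2}/L,\qquad|y|\le2. \tag{5.2}
$$

Let $U_\theta$ be the event $|Y(\theta)-y|\le\epsilon$, and let $Z=\int_\Theta\mathbf 1_{U_\theta}\,d\theta$. The coordinates of $Y(\theta)$ are independent normal variables with bounded means and variance $|v(\theta)|^2\sim1$. Thus $\mathsf P(U_\theta)\sim\epsilon^q$ and $\mathsf EZ\sim\epsilon^q$.

If $h=|\theta-\theta'|\ge\epsilon^2$, the pair $(Y(\theta),Y(\theta'))$ has a density bounded by $(2\pi)^{-q}\Delta^{-q/2}$. By (5.1),
$$
\mathsf P(U_\theta\cap U_{\theta'})\lesssim\epsilon^q(\epsilon^2/h)^{q/2}\le\epsilon^{q+2}/h .
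$$
The last inequality uses $q\ge2$. For $h<\epsilon^2$, we bound the same probability by $\mathsf P(U_\theta)$. Integration gives $\mathsf EZ^2\lesssim\epsilon^{q+2}L$. Now (5.2) follows from $\mathsf P(Z>0)\ge(\mathsf EZ)^2/\mathsf EZ^2$.

**Step 3. The centers on one disc.** Call $\phi$ *tame* if $|g_\ell|\le L$ for all $\ell$. The *centers* of $\phi$ are the real points $\phi(t_k)$, where $t_k=k/(NL^2)$ and $1\le k\le N$.

Let $\phi$ be tame. For $0\le t\le L^{-2}$, property (P2) gives
$$
e_1\cdot\phi'(t)\ge m\Big(p'(t)-L\sum_{\ell=1}^J2^{\ell/2}t^{2^\ell-1}|p'(t^{2^\ell})|\Big)\ge m(3/2-cLt)\ge m .
$$
Its centers are therefore at least $m/(NL^2)=1/(mL^{12})$ apart.

Next let $\theta\in\Theta$ and $s=(1-\tau)e^{i\theta}$. The point $s^{2^\ell}$ lies on the radius ending at $e^{i2^\ell\theta}$, within $2^\ell\tau$ of its end. By (P3),
$$
|p(s^{2^\ell})-ib(2^\ell\theta)|\lesssim L^22^\ell\tau . \tag{5.3}
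$$
Since $2^{J/2}\lesssim1/\epsilon$, it follows that
$$
|\phi(s)-imY(\theta)|\lesssim mL^32^{J/2}\tau\lesssim L^{-3}. \tag{5.4}
$$
By the Cauchy–Schwarz inequality and (P1), we have $|\operatorname{Re}\phi|^2\le\operatorname{Re}H$ on $\mathbb D$, where
$$
H(t)=\frac\pi\delta\,(J+1)\,m^2L^2\sum_{\ell=0}^J2^{-\ell}p\big(t^{2^\ell}\big).
$$
Taking real parts in (5.3) gives $\operatorname{Re}H(s)\lesssim m^2L^7\tau=1/L$. Also $N\tau=L^2$. So if $\mathcal C$ contains the centers of $\phi$, Lemma 2.1 yields
$$
\operatorname{dist}(E_{\phi(s)},\mathcal N(\mathcal C))\le e^{1-L^2/6}. \tag{5.5}
$$

**Step 4. The choice of $\mathcal C_m$.** Take $M$ independent copies of $\phi$, and let $\mathcal C_m$ consist of all their centers. Then
$$
|\mathcal C_m|\le MN=m^qL^{2q+9}\le(mL^7)^q .
$$
Fix an $\epsilon$-net of the ball $\{|y|\le2\}$, contained in that ball and with $O(\epsilon^{-q})$ points. Consider three bad events.

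1. *Some disc is not tame.* Since $\mathsf E\exp(|g_1|^2/4)=2^{q/2}$, this has probability $\lesssim MLe^{-L^2/4}$.
2. *Some point of the net is hit by no disc.* By (5.2), this has probability $\lesssim\epsilon^{-q}e^{-cL^2}$.
3. *Two centers from different discs are within $1/(mL^{14})$ of each other.* By (P2), the coefficient of $g_1$ in $\phi(t_k)$ is at least $m/5$, so $\phi(t_k)$ has density $\lesssim m^{-q}$. By independence, this event has probability $\lesssim(MN)^2(m^2L^{14})^{-q}=L^{18-10q}\le L^{-2}$.

All three bounds tend to zero as $m\to\infty$. We fix an outcome that avoids the three events. Then (3.1) holds. Since $m\epsilon=L^{-2}$, (5.4) and (5.5) show that for every $|\xi|\le2m$ there is $z\in\mathbb C^q$ with
$$
|z-i\xi|\le3L^{-2},\qquad\operatorname{dist}(E_z,\mathcal N(\mathcal C_m))\le e^{1-L^2/6}. \tag{5.6}
$$

**Step 5. From nearby points to all frequencies.** Put
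$$
u(\xi)=\operatorname{dist}(E_{i\xi},\mathcal N(\mathcal C_m))\le1,\qquad S(R)=\sup_{|\xi|\le R}u(\xi).
$$
Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Given $|\xi|\le2m$, take $z$ from (5.6) and put $w=z-i\xi$.

Since $L|w|\le3/L$, the function $\chi(x)(1-e^{2Lx\cdot w})$ and each of its derivatives are $O(1/L)$. By Fourier inversion,
$$
\chi(x)(1-e^{2Lx\cdot w})=\int a(\zeta)e^{2ix\cdot\zeta}\,d\zeta,\qquad\int(1+|\zeta|)^k|a(\zeta)|\,d\zeta\le\frac{c_k}L\quad(k\ge0).
$$
Replacing $x$ by $x/L$ and multiplying by $E_{i\xi}(x)$, we obtain
$$
E_{i\xi}=E_z+\int a(\zeta)E_{i(\xi+\zeta/L)}\,d\zeta+\big(1-\chi(\cdot/L)\big)(E_{i\xi}-E_z).
$$
The last term has norm at most $2e^{-L^2/2}$. Distance to a subspace is a continuous seminorm, so
$$
u(\xi)\le e^{1-L^2/6}+2e^{-L^2/2}+\int|a(\zeta)|\,u(\xi+\zeta/L)\,d\zeta .
$$
For $m\ge m_0(q)$ we have $\int|a|\le1/2$. For every $A$, the integral of $|a|$ over $|\zeta|>\sqrt m$ is $O(m^{-A})$, and so are the two exponential terms. Therefore
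$$
S(R)\le C_Am^{-A}+\tfrac12S(R+\sqrt m),\qquad R\le2m .
$$
Iterating $\lfloor\sqrt m\rfloor$ times from $R=m$ gives $S(m)\le2C_Am^{-A}+2^{-\lfloor\sqrt m\rfloor}$. This proves (2.1).

**Step 6. From wave packets to samples.** Let $K$ be a real Schwartz function whose Fourier transform $\hat K(\omega)=\int K(x)e^{-i\omega\cdot x}dx$ is nonnegative, equals $1$ near the origin, and is supported in the unit ball. By Poisson summation, $\sum_{j\in\mathbb Z^q}(x-j)^{\mathbf k}K(x-j)$ equals $1$ for $\mathbf k=0$ and vanishes for every other multi-index.

For $f\in B_{r,q}$, the function $F=f\exp(|\cdot|^2)$ has uniformly bounded derivatives up to order $r$. Taylor's formula at $x$ gives
$$
\Big|F(x)-\sum_jF(j/m)K(mx-j)\Big|\lesssim m^{-r}\sum_j|mx-j|^r|K(mx-j)|\lesssim m^{-r}
$$
for all $x\in\mathbb R^q$. Multiplying by $e^{-|x|^2}$, we get $\|f-\sum_yf(y)\beta_y\|\lesssim m^{-r}$, where
$$
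\beta_y(x)=e^{|y|^2-|x|^2}K(m(x-y))=\frac{e^{|y|^2}}{(2\pi)^q}\int_{|\omega|\le1}\hat K(\omega)e^{-im\omega\cdot y}E_{im\omega/2}(x)\,d\omega .
$$
Let $G_y$ be the real part of a best approximation to $\beta_y$ from $\mathcal N(\mathcal C_m)$. By (2.1), $\|\beta_y-G_y\|\lesssim m^{-A}$ for every $A$. There are $O(m^q)$ points $y$, so $A=r+q$ gives (3.2). $\square$

### 5.2 Theorem 3.2 and Corollary 3.3

**Part (a).** We use the classical fact that exponential sums have Hankel matrices of small rank. Rank arguments are also used to count Gaussian centers in [4].

Let $m=\lceil(4n)^{1/q}\rceil$ and $\Psi(u)=\exp((16\pi im-1)u)$. To a function $g$, associate the matrix with entries $e^{|x|^2}g(x)$ at the points
$$
x=\frac{j+k}{4m}\in[0,1/2]^q,\qquad j,k\in\{0,\dots,m-1\}^q .
$$
For $g(x)=\Psi(|x|^2)$, the entries are $\exp(\pi i|j+k|^2/m)$. This is the discrete Fourier matrix multiplied on both sides by diagonal unitary matrices. All its singular values equal $m^{q/2}$.

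For $g=G_1+iG_2$ with $G_1,G_2\in\mathcal N_n$, the matrix has rank at most $2n\le m^q/2$. The squared Frobenius distance between the two matrices is thus at least $m^{2q}/2$. Some pair of corresponding entries must differ by at least $2^{-1/2}$. Consequently, for $\psi=\operatorname{Re}\Psi$ or for $\psi=\operatorname{Im}\Psi$,
$$
\inf_{G\in\mathcal N_n}\ \max_{x\in[0,1/2]^q}|\psi(|x|^2)-G(x)|\gtrsim1. \tag{5.7}
$$
Multiply $\psi(|x|^2)$ by $cm^{-r}$ and by a fixed smooth cutoff that is supported in $I^q$ and equals $1$ on $[0,1/2]^q$. For small $c$, this is the required member of $B_{r,q}$.

**Part (b).** Let $\lambda=Cm$, with $C$ a large constant, and let $\xi=(\lambda,\dots,\lambda)$. Fix a smooth function $\chi_0$ supported in $I^q$, with $0\le\chi_0\le\chi_0(0)=1$. For small $c$, the function
$$
f_m(x)=c\lambda^{-r}\chi_0(x)\cos(\xi\cdot x)
$$
belongs to $B_{r,q}$. Define
$$
\mathcal Fg(\omega)=\int g(x)e^{-|x|^2}e^{-i\omega\cdot x}\,dx,\qquad\text{so that}\qquad|\mathcal Fg|\le\pi^{q/2}\|g\| .
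$$
By the Riemann–Lebesgue lemma, $|\mathcal Ff_m(\xi)|\ge c_3\|f_m\|$ for all large $\lambda$, with $c_3>0$ independent of $\lambda$. It suffices to prove
$$
|\mathcal FG(\xi)|\le\tfrac12c_3\|G\|,\qquad G\in\mathcal N(\mathcal C). \tag{5.8}
$$
Indeed, this gives $c_3\|f_m\|\le\pi^{q/2}\|f_m-G\|+\frac12c_3(\|f_m\|+\|f_m-G\|)$, and so $\|f_m-G\|\gtrsim\|f_m\|\sim m^{-r}$.

For $G=\sum_ka_k\exp(-|\cdot-w_k|^2)$, completing the square gives
$$
\mathcal FG(\omega)=(\pi/2)^{q/2}e^{-|\omega|^2/8}\sum_ka_ke^{-|w_k|^2/2}e^{-i\omega\cdot w_k/2}. \tag{5.9}
$$

*Case (i).* Suppose the first coordinate takes $n\le m^2$ values. Then $T(t)=e^{t^2/8}\mathcal FG(t,\lambda,\dots,\lambda)$ is an exponential sum with at most $n$ real frequencies. Turán's first main theorem [13] implies that, for $|z_1|=\dots=|z_n|=1$ and arbitrary complex $b_j$,
$$
\Big|\sum_jb_j\Big|\le(4e)^n\max_{n<\nu\le2n}\Big|\sum_jb_jz_j^\nu\Big|.
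$$
Apply this to the sequence $\nu\mapsto T(\lambda-\nu\lambda/(2n))$. We obtain $|T(\lambda)|\le(4e)^n\max_{[0,\lambda/2]}|T|$, and hence
$$
|\mathcal FG(\xi)|\le\pi^{q/2}(4e)^{m^2}e^{-3\lambda^2/32}\|G\| .
$$
This proves (5.8) for large $C$.

*Case (ii).* We use a diagonal dominance argument in the manner of [10]. Let $K_0=K/K(0)$, with $K$ as in Step 6. By separation and the decay of $K_0$, there is a constant $c_4\ge1$ such that, with $R=c_4m$,
$$
\sum_{k\ne j}|K_0(R(w_j-w_k))|\le1/2\qquad\text{for all }j.
$$
Define $W$ by $\hat W(\omega)=\pi^{-q/2}e^{|\omega|^2/4}R^{-q}\hat K_0(\omega/R)$. Then $W*\exp(-|\cdot|^2)=K_0(R\,\cdot)$. Bounding the derivatives of $\hat W$ up to order $q+1$ shows that $\int|W|\lesssim e^{R^2/2}$.

Evaluate $W*G$ at a center whose coefficient has the largest modulus. This gives $\max_k|a_k|\lesssim e^{R^2/2}\|G\|$. Since $\sum_ke^{-|w_k|^2/2}\lesssim m^q$, formula (5.9) yields
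$$
|\mathcal FG(\xi)|\lesssim m^qe^{R^2/2-\lambda^2/8}\|G\|.
$$
Again (5.8) holds for large $C$. $\square$

**Corollary 3.3.** The lower bound follows from (a) when $q\ge2$, and from (b)(i) with $m=\lceil\sqrt n\rceil$ when $q=1$. For the upper bound we may assume that $n$ is large. Apply Theorem 3.1 with $m=\lfloor cn^{1/q}/\log^7n\rfloor$ when $q\ge2$, and with $m=\lfloor c\sqrt n\rfloor$ when $q=1$. For small $c$ we have $|\mathcal C_m|\le n$. $\square$

### 5.3 Theorem 4.1

The two-sided estimate in (a) is Corollary 3.3 applied at each node. For the last assertion we use the error propagation argument of [9]. Let $e_v$ be the uniform error in the output of node $v$. Every first partial derivative of $f_v$ is bounded by $1$, so
$$
e_v\le\|f_v-G_v\|+\sum_{w\to v}e_w.
$$
Induction along the graph gives $\|\bar f-\bar G\|\lesssim\|f-G\|_{\mathcal G}$.

For (b), take $m$ and $\psi$ from (5.7). Let $\chi_1$ be a smooth cutoff supported in $I^2$ and equal to $1$ on $[0,1/2]^2$. Use the following constituents:

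- $c\,\chi_1(x,y)(x^2+y^2)$ in the first layer;
- $c\,\chi_1(x,y)(x+y)$ in the intermediate layers;
- $c'm^{-r}\chi_1(x,y)\,\psi(c^{1-D}(x+y))$ at the root.

Choose $c\le1/2$ and then $c'$ small enough that all of these lie in $B_{r,2}$. For inputs in $[0,1/2]^q$, every argument of every node lies in $[0,1/2]$. On this cube, therefore, $\bar f(x)=c'm^{-r}\psi(|x|^2)$, and (5.7) completes the proof. $\square$

## 6 Conclusion

The nonlinear widths of $B_{r,q}$ are of order $n^{-r/q}$ [2], while those of the weighted class of smoothness $r$ in [9] are of order $n^{-r/(2q)}$. In the terminology of [9], the first class has relative dimension $1/2$ with respect to the second. Gaussian networks of fixed width can exploit this reduction exactly when $q\ge2$. In those dimensions, one linear method is optimal up to logarithms in both the number of units and their separation.

Our results do not provide numerical stability, and no choice of centers can avoid large coefficients. By (5.9), any network that approximates $f_m$ with small relative error satisfies $\sum_k|a_k|\gtrsim m^{-r}e^{cm^2}$. We have not determined whether the logarithm in Corollary 3.3 can be removed for $q\ge2$, and we do not have an explicit, non-random choice of the centers.
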